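\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inference-Time Alignment at the Minimax Rate\\ via Gated Doob's Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained diffusion model can be steered toward a tilted distribution by adding Doob's
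guidance to its score. Chang et al.\ (2026) estimate this guidance from $n$ weighted samples in
$\R^d$ with squared error $\sigma^{-8}n^{-2/(d+8)}\log^4n$ at noise level $\sigma$. We give a
closed-form estimator whose squared error is at most an absolute constant times
$\kappa N\sqrt{\log(eN)\log n}/(n\sigma^2)$. Here $\kappa$ is the condition number of the weight
and $N$ is the covering number of the data support at the noise scale. The ambient dimension does
not appear, and no subspace, manifold or density is assumed. In high dimension and for large $n$,
we prove a lower bound that matches every factor, including both logarithms. When the data lie in
a $k$-dimensional cube, the same estimator attains the minimax rate without logarithms. For
$k\ne4$, the guided sampler then reaches squared Wasserstein-2 error of order $\eps$ from
$\eps^{-\max(2,k/2)}$ samples. This order is optimal and replaces the earlier $\eps^{-3(k+8)}$.
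\end{abstract}

\section{Introduction}

Diffusion models \citep{song} are trained on a reference distribution $p_0$, but applications
often call for a tilted distribution $q_0\propto wp_0$. The weight $w$ may be a likelihood, an
exponentiated reward or a density ratio. Inference-time alignment keeps the reference score fixed
and adds a guidance term to it. The exact guidance is the logarithmic gradient of Doob's
$h$-function, the conditional mean of the weight given a noisy state. We ask how accurately it can
be learned from $n$ reference samples and their weights.

\citet{chang} fit a neural network by gradient-regularized least squares. For data in a cube and
weights bounded above and below, their Theorem~5.3 gives the squared error
$\sigma^{-8}n^{-2/(d+8)}\log^4n$. For data in a $k$-dimensional subspace, their Theorem~5.9 gives
$d^2\sigma^{-8}n^{-2/(k+8)}\log^4n$. \citet{suchkov} instead penalizes a weak residual of the
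equation solved by $h$. Given the exact reference score, this yields the time-averaged rate
$n^{-2(\beta-1)/(2(\beta-1)+d)}$ for any fixed smoothness index $\beta$, up to logarithms and a
power of $\sigma$. \citet{zhu} analyze a different scheme, which evaluates the weight on fresh
rollouts during sampling.

The guidance is a difference of two scores, so results on score estimation also apply.
Regularized kernel estimators learn a score with error $n^{-1}\sigma^{-d-2}$ up to logarithms
\citep{zhang,wibisono}. Sharp rates are known for smooth densities bounded below \citep{dou} and
for noisy observations \citep{liu}, and intrinsic rates are known on smooth manifolds
\citep{azangulov}. On general supports, however, estimating a score must cost a factor $d$
(Remark~\ref{rem:score}). We show that estimating the guidance does not, and we determine its
minimax rate.

\subsection{Contributions}
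\begin{enumerate}[label=(\roman*)]
\item We introduce \emph{gated Doob's matching}. For every compactly supported $p_0$, its risk is
at most $C\kappa N\sqrt{\log(eN)\log n}/(n\sigma^2)$ with $C$ absolute
(Theorem~\ref{thm:main}). In the norm used by the sampler, the weight may also vanish, at the
price of one more logarithm (Corollary~\ref{cor:zero}).
\item We prove that this rate is sharp (Theorem~\ref{thm:lower}). Under the assumptions of
\citet{chang}, we obtain matching bounds of order $\kappa/(n\sigma^{k+2})$ at small noise
(Theorems~\ref{thm:flat} and~\ref{thm:lower}).
\item We reduce the sample size of the guided sampler from $\eps^{-3(k+8)}$ to
$\eps^{-\max(2,k/2)}$, and its number of steps from $\eps^{-6}$ to $\eps^{-2}$ up to logarithms.
The guarantee extends to nonlinear supports of covering dimension $k$
(Theorem~\ref{thm:sampler}), and the sample exponent is optimal (Theorem~\ref{thm:w2lower}).
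\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} recalls guided diffusions, Section~\ref{sec:method} defines the method,
and Section~\ref{sec:rates} states the results. Section~\ref{sec:end} concludes. The proofs are in
the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The letter $G$ denotes a
standard Gaussian vector, $\varphi$ its density, and $\varphi_1$ the one-dimensional density. The
constants $c,C>0$ are absolute, while $c_k,C_k>0$ depend only on $k$.

\section{Preliminaries on Controllable Diffusion Models}\label{sec:prelim}

\subsection{Forward process and Doob's guidance}
Throughout, $p_0$ is a compactly supported law on $\R^d$, $w\ge0$ is measurable,
$Z=\int w\,dp_0\in(0,\infty)$ and $q_0=wp_0/Z$. The process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ satisfies
$X_t\overset{d}=\mu_tX_0+\sigma_tG$, where $\mu_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Let $p_t$ and
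$q_t$ be its densities when started from $p_0$ and $q_0$. For $t>0$ define
\[
h_t(x)=\E_{X_0\sim p_0}\{w(X_0)\mid X_t=x\},\qquad g_t=\nabla\log h_t .
\]
Then $q_t=h_tp_t/Z$, so $\nabla\log q_t=\nabla\log p_t+g_t$. We use forward time, so our $h_t$ is
$h^*_{T-t}$ in \citet{chang}.

\subsection{Sampling}
Fix a step size $\eta$ and times $t_i=T-i\eta>0$ for $0\le i\le K$. Given a pre-trained score
$\hat s_t$ and a guidance estimate $\hat g_t$, the exponential integrator starts from
$\hat X_T\sim\mathcal N(0,I_d)$ and sets
\begin{equation}\label{eq:sampler}
\hat X_{t_{i+1}}=e^\eta\hat X_{t_i}+2(e^\eta-1)(\hat s_{t_i}+\hat g_{t_i})(\hat X_{t_i})
+\sqrt{e^{2\eta}-1}\,G_i ,
\end{equation}
with fresh Gaussian noise. This is the scheme used by \citet{chang}.

\section{Gated Doob's Matching}\label{sec:method}

\subsection{Noise-averaged least squares}
Let $X^1,\dots,X^n$ be independent draws from $p_0$, and let $W_i=w(X^i)$. We integrate the
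Gaussian noise out of the matching loss, which gives
$\sum_i\E_G|f(\mu_tX^i+\sigma_tG)-W_i|^2$. Its minimizer over all functions $f$ is the
Nadaraya--Watson smoother
\[
\hat h_t(x)=\frac{\sum_iW_i\exp\{-|x-\mu_tX^i|^2/(2\sigma_t^2)\}}
{\sum_i\exp\{-|x-\mu_tX^i|^2/(2\sigma_t^2)\}} .
\]
Guidance formulas of this kind have been used as training-free algorithms by \citet{feng} and
\citet{kim}. Our additions are the gate below and the risk analysis.

\subsection{Doob's guidance estimation}
When $x$ comes from a region missed by the sample, distant samples can compete in $\hat h_t(x)$
and create a large spurious gradient. In high dimension this cannot be detected from distances,
because the noise dominates them. We therefore test only along directions between samples. Let
$i=i(x)$ be the smallest index minimizing $|x-\mu_tX^i|$, and set
\begin{equation}\label{eq:est}
\begin{gathered}
\hat g_t(x)=\chi_t(x)\,\nabla\log\hat h_t(x),\\
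\chi_t(x)=\one\big\{\ip{x-\mu_tX^i}{X^l-X^i}\le9\sigma_t\sqrt{\log n}\,|X^l-X^i|
\text{ for all }l\big\}.
\end{gathered}
\end{equation}
One evaluation takes $O(nd)$ operations. The estimator needs no knowledge of the support or of the
bounds on $w$.

\subsection{A summary of the computing procedure}\label{sec:procedure}
Choose an accuracy $\eps=4^{-J}$ with an integer $J\ge1$, and put
\[
T=\lceil\log(d/\eps)\rceil,\qquad\eta=\eps^2/(dT),\qquad K=(T-\eps)/\eta\le dT^2\eps^{-2}.
\]
The times $4^{-j}$, $0\le j\le J$, lie on the grid. Run \eqref{eq:sampler} and record
$\hat Y_j=\hat X_{4^{-j}}/\mu_{4^{-j}}$, with $\hat Y_{-1}=0$. Return
\begin{equation}\label{eq:output}
\sum_{j=0}^J\Pi_j(\hat Y_j-\hat Y_{j-1}),
\end{equation}
where $\Pi_j$ is the projection onto $B(0,r_j)$ and $r_j=12\cdot2^{-j}(\sqrt d+2\sqrt{J-j})$.
If no increment is truncated, the output is just $\hat X_\eps/\mu_\eps$. We write $\hat q$ for the
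law of \eqref{eq:output} given the training sample.

\section{Convergence Analysis}\label{sec:rates}

\subsection{Assumptions}
\begin{assumption}[Bounded weight]\label{as:w}
$0<\underline B\le w\le\bar B<\infty$ on $\supp p_0$.
\end{assumption}
\begin{assumption}[Flat support]\label{as:flat}
$\supp p_0\subset\mathbf P[-1,1]^k$ for an unknown $\mathbf P\in\R^{d\times k}$ with orthonormal
columns, where $1\le k\le d$.
\end{assumption}
\begin{assumption}[Reference score]\label{as:score}
The function $\hat s$ is fixed, and
$\sum_{i<K}\eta\|\hat s_{t_i}-\nabla\log p_{t_i}\|^2_{L^2(p_{t_i})}\le T\eps_{\rm ref}^2$.
\end{assumption}

These assumptions are taken from \citet{chang}. Assumption~\ref{as:flat} covers both their cube
($k=d$) and their subspace, and our main theorem does not use it. Put
$\kappa=\bar B/\underline B$ and $\kappa_0=\bar B/Z\le\kappa$. Let $N(r)$ be the least number of
balls of radius $r$ that cover $\supp p_0$, and put $N_t=N(\sigma_t/\mu_t)$.

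\subsection{Error bounds for the guidance estimator}\label{sec:upper}

\begin{theorem}[Guidance on arbitrary supports]\label{thm:main}
Suppose Assumption~\ref{as:w} holds. Let $t>0$ and $n\ge\max\{4,N_t,\kappa^{1/4}\}$, and set
\[
\Gamma_t=\frac{N_t\sqrt{\log(eN_t)\log n}}{n\sigma_t^2}.
\]
Then the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\E\|\hat g_t-g_t\|^2_{L^2(p_t)}\le C\kappa\,\Gamma_t,\qquad
\E\|\hat g_t-g_t\|^2_{L^2(q_t)}\le C\kappa_0\log(e\kappa)\,\Gamma_t .
\end{equation}
\end{theorem}

The proofs for this subsection are in Appendix~\ref{app:upper}. The argument bounds the error by
posterior variances and integrates by parts. What remains is the Gaussian width of $N_t$ points in
a ball of radius $C\sqrt{\log n}$, which accounts for the two logarithms. Controlling the noise
through its inner products with a net is an idea also used by \citet{liyan} and
\citet{azangulov}.

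The second bound depends only logarithmically on $\underline B$, so we can remove the lower bound
on $w$. This admits hard constraints.

\begin{corollary}[Vanishing weights]\label{cor:zero}
Suppose only that $0\le w\le\bar B$. Compute \eqref{eq:est} with the labels $W_i+\bar Bn^{-3}$. If
$n\ge\max\{4,N_t,\kappa_0\}$, then $\E\|\hat g_t-g_t\|^2_{L^2(q_t)}\le C\kappa_0\Gamma_t\log n$.
\end{corollary}

On a flat support the same argument gives a bound with no logarithm of $n$.

\begin{theorem}[Flat supports]\label{thm:flat}
Suppose Assumptions~\ref{as:w} and~\ref{as:flat} hold. For all $t>0$ and $n\ge4$, the bounds
\eqref{eq:main} hold with $\Gamma_t$ replaced by $k2^{k/2}\mu_t^2/(n\sigma_t^{k+2})$.
\end{theorem}

\begin{remark}[Comparison with previous work]
To reach squared error $\delta$ at a fixed $t$, the bound of \citet{chang} needs about
$\delta^{-(k+8)/2}$ samples. Theorem~\ref{thm:flat} needs $O(\delta^{-1})$. The exponent of
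\citet{suchkov} is below one for every $\beta$, and is multiplied by $r/(r+4)$ when the weight is
only assumed bounded with $\int w^{-r}dp_0<\infty$. In that case Corollary~\ref{cor:zero} gives
the $L^2(p_t)$ risk $n^{-r/(r+1)}$, up to logarithms at fixed $t$. Indeed, $g_t$ and $\hat g_t$ are
bounded by $\mu_t\sigma_t^{-2}\operatorname{diam}(\supp p_0)$, Jensen's inequality gives
$p_t(h_t<b)\le b^r\int w^{-r}dp_0$, and $p_t\le Zq_t/b$ elsewhere. It remains to take
$b=n^{-1/(r+1)}$. Both earlier papers analyze neural networks, and the bound of \citet{suchkov}
holds with high probability. Our bounds concern \eqref{eq:est} and hold in expectation.
\end{remark}

\begin{remark}[Guidance is easier than the score]\label{rem:score}
No score estimator satisfies a bound like \eqref{eq:main}, even for $N_t=2$. Rescale to unit
noise. Put mass $1-1/n$ at $0$ and mass $1/n$ at $\vartheta\sim\mathcal N(\vartheta_0,I_d)$. The
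sample misses $\vartheta$ with probability at least $1/4$. As $|\vartheta_0|\to\infty$, the true
denoiser at $\vartheta+G$ differs from $\vartheta$ by $o(1)$ in $L^2$. Estimating $\vartheta$ from
$\vartheta+G$ has Bayes risk $d/2$. So the minimax score risk is at least $d/(8n\sigma_t^2)$.
\end{remark}

\subsection{Minimax lower bounds}\label{sec:lower}
We consider two observation models.
\begin{enumerate}[label=(O\arabic*)]
\item The weight $w$ is known, and $p_0$ is seen through $n$ independent samples.
\item The law $p_0$ is known, and $w$ is evaluated at $n$ adaptively chosen points.
\end{enumerate}
Our estimator and that of \citet{chang} are allowed in both models. Model (O2) also allows methods
that use the exact reference score. The \emph{minimax risk} of a class of pairs $(p_0,w)$ is the
infimum over estimators of the largest value of $\E\|\hat g_t-g_t\|^2_{L^2(p_t)}$ on the class.

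\begin{theorem}[Lower bounds for guidance]\label{thm:lower}
Let $t>0$ and $\kappa\ge2$, and consider pairs satisfying Assumption~\ref{as:w}. There is an
absolute constant $C_0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge N\ge2$ and $\log n\ge2\log\kappa+C_0\log^2(eN)$. In \textup{(O1)}, the minimax
risk of the class $N_t\le N$ is at least $c\kappa N\sqrt{\log(eN)\log n}/(n\sigma_t^2)$.
\item For all $d,N,n\ge1$ and in both models, the minimax risk of this class is at least
$c\sigma_t^{-2}\min\{1,\kappa N/n\}$.
\item For all $n\ge1$ and in both models, the minimax risk under Assumption~\ref{as:flat} is at
least $c_k\mu_t^2\sigma_t^{-2}\min\{1,\kappa/(n\sigma_t^k)\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the range of (i), the first bound in \eqref{eq:main}
is optimal up to an absolute constant. By (ii), it is within a factor $C\log n$ of optimal
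whenever $n\ge\kappa N$. By (iii), the first bound of Theorem~\ref{thm:flat} is optimal jointly in
$n$, $t$ and $\kappa$ whenever $n\sigma_t^k\ge\kappa$.

\subsection{Error bounds for the controllable diffusion model}\label{sec:sampling}

\begin{theorem}[Convergence rate of the guided sampler]\label{thm:sampler}
Run the procedure of Section~\ref{sec:procedure}. Suppose Assumption~\ref{as:score} holds with
$\eps_{\rm ref}^2\le\eps^2/(\kappa_0T)$, that $n\ge4$, and that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item Assumptions~\ref{as:w} and~\ref{as:flat} hold, and
$n\ge\kappa_0\log(e\kappa)\,\eps^{-\max(2,k/2)}$.
\item We have $0\le w\le\bar B$, $\supp p_0\subset[-1,1]^d$, and $N(r)\le Ar^{-k}$ for $0<r\le1$,
where $k>0$. The estimator is that of Corollary~\ref{cor:zero}, and
$n/\log^2n\ge\kappa_0AT\eps^{-\max(2,k/2)}$.
\end{enumerate}
Then $\E W_2^2(q_0,\hat q)\le C_kd\,\eps$ if $k\ne4$, and
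$\E W_2^2(q_0,\hat q)\le Cd\,\eps\log^2(1/\eps)$ if $k=4$.
\end{theorem}

In case (a), Theorem~5.6 and Corollary~5.10 of \citet{chang} require
$n\gtrsim\eps^{-3(k+8)}$. The latter also requires $K\gtrsim d^2\eps^{-6}$ and gives the error
$d^3\eps\log^3(1/\eps)$. The next result shows that our sample exponent cannot be lowered, even
with an exact reference model.

\begin{theorem}[Lower bound for alignment]\label{thm:w2lower}
Let $n\ge\kappa\ge2$. For every procedure in \textup{(O2)} that returns a probability measure
$\hat q$, some pair satisfying Assumptions~\ref{as:w} and~\ref{as:flat} has
$\E W_2^2(q_0,\hat q)\ge c(\kappa/n)^{1/\max(2,k/2)}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sampling}. The exponent is that of the empirical
measure \citep{fournier}, so the guided sampler loses nothing in order. Weighting drift errors by
their noise scale goes back to the $W_1$ analysis of \citet{oko}. See \citet{chakraborty} for
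$W_p$ rates of unguided models.

\section{Conclusions}\label{sec:end}
The cost of learning Doob's guidance is governed by the covering number of the data at the noise
scale, whatever the ambient dimension. Gated Doob's matching attains the minimax rate and gives a
sampler with the optimal sample exponent. We leave open the exact logarithmic factor when
$\log n\ll\log^2N$ or $d\ll N$, and the logarithm at $k=4$. We also do not know whether a trained
network much smaller than the sample can attain the same bounds.

\appendix
\section*{Outline of Appendices}
Appendix~\ref{app:upper} proves the upper bounds for guidance, Appendix~\ref{app:lower} the lower
bounds, and Appendix~\ref{app:sampling} the results on sampling.

\section{Derivations in Section~\ref{sec:upper}}\label{app:upper}

We rescale by $y=x/\sigma_t$ and $U_i=\mu_tX^i/\sigma_t$. This multiplies each squared guidance
error by $\sigma_t^2$. Let $P$ and $Q$ be the rescaled versions of $p_0$ and $q_0$. Under
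Assumption~\ref{as:w} we divide $w$ by $\underline B$, so that $1\le w\le\kappa$.

For a nonzero finite measure $\nu$ with compact support, put $f_\nu=\varphi*\nu$ and
$\nu^y(du)=\varphi(y-u)\nu(du)/f_\nu(y)$. Define
\begin{align*}
m_\nu(y)&=\int u\,\nu^y(du),& v_\nu(y)&=\int|u-m_\nu(y)|^2\nu^y(du),\\
\tau_\nu(y)&=\int\varphi(y-u)\,\nu^y(du),&
\omega_\nu(y)&=\int\varphi(y-u)|u-m_\nu(y)|^2\nu^y(du).
\end{align*}
Differentiation gives $\nabla\log f_\nu=m_\nu-y$ and
$\nabla_y\int F\,d\nu^y=\operatorname{Cov}_{\nu^y}(F(u),u)$ for bounded $F$. Put
$h_\nu=f_{w\nu}/f_\nu$ and $g_\nu=\nabla\log h_\nu=m_{w\nu}-m_\nu$. We abbreviate $f=f_P$, $h=h_P$
and $g=g_P$.

Let $D=9\sqrt{\log n}$. For $S\subset[n]$ put $P_S=\sum_{i\in S}\delta_{U_i}$ and
\[
A_{S,i}=\{y:\ip{y-U_i}{U_l-U_i}\le D|U_l-U_i|\text{ for all }l\in S\},\qquad
A_S=\bigcup_{i\in S}A_{S,i}.
\]
The estimator is $\hat g=\chi\tilde g$, where $\tilde g=g_{P_{[n]}}$ and
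$\chi(y)=\one\{y\in A_{[n],i(y)}\}$. For a fixed sample, a union bound gives
\begin{equation}\label{eq:typical}
\Pr(\mathcal E^c)\le n^{-2},\qquad
\mathcal E=\{|\ip G{U_l-U_i}|\le\tfrac D3|U_l-U_i|\text{ for all }i,l\}.
\end{equation}

\subsection{Oracle inequality}
Let $L=1+\lfloor\log_2\kappa\rfloor$, $w_l=1+2^{-l}(w-1)$ and
$V_\nu=v_{w\nu}+L^{-1}\sum_{l=0}^{L-1}v_{w_l\nu}$.

\begin{lemma}\label{lem:gv}
Pointwise, $h_\nu|g_\nu|^2\le\kappa v_\nu$ and $|g_\nu|^2\le\min\{h_\nu,8L\}V_\nu$.
\end{lemma}
\begin{proof}
The density of $(w\nu)^y$ with respect to $\nu^y$ is $w/h_\nu$. Cauchy--Schwarz under each of these
two measures gives
\[
|g_\nu|^2\le\Big(\int\frac{w^2}{h_\nu^2}\,d\nu^y-1\Big)v_\nu\le\frac{\kappa v_\nu}{h_\nu},\qquad
|g_\nu|^2\le\Big(\int\frac{h_\nu}{w}\,d\nu^y-1\Big)v_{w\nu}\le(h_\nu-1)v_{w\nu}.
\]
Choose $l$ with $2^l\le h_\nu(y)<2^{l+1}$. The $h$-function of the weight $w_l$ is
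$h'=1+2^{-l}(h_\nu-1)$. At $y$ it satisfies $h'\le2^{1-l}h_\nu$ and $h'-1\le2$. Hence
$|g_\nu|\le2|\nabla\log h'|$. The second inequality above, applied to $w_l$, now gives
$|g_\nu|^2\le8v_{w_l\nu}\le8LV_\nu$.
\end{proof}

Split $[n]$ into four blocks $I_1,\dots,I_4$, each of size at least $n/8$, and put
$S_r=[n]\setminus I_r$. For $\beta\in\{0,1\}$ let
$\mathcal R_\beta(P)=\E\int|\hat g-g|^2h^\beta f$. The two risks in \eqref{eq:main} are
$\sigma_t^{-2}\mathcal R_0$ and $\sigma_t^{-2}(\kappa_0/\kappa)\mathcal R_1$.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
For $n\ge4$,
\[
\mathcal R_\beta(P)\le\frac{C\kappa L^\beta}{n}\Big[\int(\omega_P+\omega_Q)+\|v_P\|_{L^2(f)}
+\E\int(\tau_P+\tau_Q)\Big(V_P+\sum_{r=1}^4V_{P_{S_r}}\one_{A_{S_r}}\Big)\Big].
\]
\end{lemma}
\begin{proof}
Fix $y$ and write $\phi_i=\varphi(y-U_i)$. Define the events
$B_P=\{\sum_i\phi_i<nf/16\}$, $B_Q=\{\sum_iW_i\phi_i<nfh/16\}$ and $B=B_P\cup B_Q$. Then
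\begin{equation}\label{eq:split}
|\hat g-g|^2\le\one_{B^c}|\tilde g-g|^2+\one_{B^c}(1-\chi)|g|^2
+2\cdot\one_B(|g|^2+\chi|\tilde g|^2).
\end{equation}

\emph{Step 1. The first term.} We have
\[
\tilde g-g=\frac{\sum_iW_i\phi_i(U_i-m_Q)}{\sum_iW_i\phi_i}
-\frac{\sum_i\phi_i(U_i-m_P)}{\sum_i\phi_i}.
\]
Both numerators are sums of independent centered vectors. Their second moments are at most
$n\kappa fh\omega_Q$ and $nf\omega_P$. Since $1\le h\le\kappa$,
\[
h^\beta f\,\E\one_{B^c}|\tilde g-g|^2\le\frac{512\,h^\beta}n\Big(\frac{\kappa\omega_Q}h+\omega_P\Big)
\le\frac{512\,\kappa}n(\omega_P+\omega_Q).
\]

\emph{Step 2. The second term.} Fix the sample, take $y=U_j+G$ and $i=i(y)$, and suppose that
$\mathcal E$ holds. From $|y-U_i|\le|y-U_j|$ we get $|U_i-U_j|^2\le2\ip G{U_i-U_j}$, so
$|U_i-U_j|\le2D/3$. Writing $y-U_i=G+(U_j-U_i)$ then shows that $\chi(y)=1$. Thus
$\int(1-\chi)\varphi(\cdot-U_j)\le n^{-2}$ for each $j$. On $B^c$ we have
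$f\le16n^{-1}\sum_j\phi_j$, so $\int\one_{B^c}(1-\chi)f\le16n^{-2}$. Lemma~\ref{lem:gv} and
Cauchy--Schwarz give
\[
\int\one_{B^c}(1-\chi)|g|^2h^\beta f\le4\kappa n^{-1}\|v_P\|_{L^2(f)}.
\]

\emph{Step 3. The third term.} On $B_Q\setminus B_P$ we have $h_{P_{[n]}}\le h$. So
Lemma~\ref{lem:gv} gives
\[
h^\beta\one_B(|g|^2+\chi|\tilde g|^2)
\le(8L)^\beta(\kappa\one_{B_P}+h\one_{B_Q})(V_P+\chi V_{P_{[n]}}).
\]
We decouple the last two factors by subsampling, in the spirit of \citet{clarkson}. The law with
weights proportional to $a_l>0$ at the points $U_l$ has variance
$\sum_{l<l'}a_la_{l'}|U_l-U_{l'}|^2/(\sum_la_l)^2$. Each set $\{l,l',i(y)\}$ lies in some $S_r$.
Restricting to $S_r$ decreases the denominator. Moreover, if $\chi(y)=1$ and $i(y)\in S_r$, then
$y\in A_{S_r}$. Therefore
\[
\chi V_{P_{[n]}}\le\sum_{r=1}^4V_{P_{S_r}}\one_{A_{S_r}}.
\]
The $r$-th summand is independent of the block $I_r$. The event $B_P$ forces
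$\sum_{i\in I_r}\phi_i<|I_r|f/2$. By Chebyshev's inequality this has probability at most
$32\tau_P/(nf)$. Likewise, $B_Q$ forces $\sum_{i\in I_r}W_i\phi_i<|I_r|fh/2$, which has
probability at most $32\kappa\tau_Q/(nfh)$. Hence
\[
\E\{\kappa\one_{B_P}+h\one_{B_Q}\mid(U_i)_{i\in S_r}\}\le32\kappa(\tau_P+\tau_Q)/(nf).
\]
Multiplying \eqref{eq:split} by $h^\beta f$ and integrating proves the lemma.
\end{proof}

\subsection{Auxiliary lemmas on posterior variances}
Partition $\supp P$ into Borel cells $C_j\subset B(c_j,1)$, $1\le j\le N$, where $N=N_t$. All
measures in this subsection are carried by these cells, and null cells are discarded. For a
probability measure $\nu$, let $\pi_j=\nu(C_j)$ and $\nu_j=\nu(\cdot\mid C_j)$, and let
$b_j\in B(c_j,1)$ be the mean of $\nu_j$. Since $\int|u-b_j|^2d\nu_j\le1$, Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
f_{\nu_j}(y)\ge e^{-1/2}\varphi(y-b_j).
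\end{equation}

\begin{lemma}\label{lem:envelope}
Let $\bar\tau_\nu(y)=e^5\sum_j\int\varphi(y-2u+b_j)\,\nu_j(du)$. Then $\tau_\nu\le\bar\tau_\nu$ and
$\omega_\nu\le\bar\tau_\nu(2v_\nu+8)$. For every $F\ge0$,
\[
\int\bar\tau_\nu F\le e^5\sum_j\sup_{a\in B(c_j,3)}\E F(a+G).
\]
\end{lemma}
\begin{proof}
We have $\varphi(y-u)^2/\varphi(y-b_j)=e^{|u-b_j|^2}\varphi(y-2u+b_j)$, and $|u-b_j|\le2$ on
$C_j$. So \eqref{eq:jensen} gives $\sum_j\tau_{\nu_j}\le\bar\tau_\nu$. Now
$\tau_\nu=\sum_j\nu^y(C_j)\tau_{\nu_j}$, and
$\omega_\nu\le\sum_j\tau_{\nu_j}\nu^y(C_j)\sup_{C_j}|u-m_\nu|^2$. Since $C_j$ has diameter at most
$2$, we have $\nu^y(C_j)\sup_{C_j}|u-m_\nu|^2\le2v_\nu+8$. The last claim holds because
$2u-b_j\in B(c_j,3)$.
\end{proof}

\begin{lemma}[Localization and Gaussian width]\label{lem:width}
Let $B=B(b,\rho)$ satisfy $\nu(B)>0$, and let $\nu_B$ be the restriction of $\nu$ to $B$. Then
\[
v_\nu(y)\le v_{\nu_B}(y)+4\int_{B^c}|u-b|^2\nu^y(du),\qquad
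\sup_{a\in\R^d}\E v_{\nu_B}(a+G)\le1+2(\rho+1)\sqrt{2\log N}.
\]
\end{lemma}
\begin{proof}
Bound $v_\nu$ by the second moment about $m_{\nu_B}\in B$. For $u\notin B$ we have
$|u-m_{\nu_B}|\le2|u-b|$, which gives the first claim.

For the second, let $c(u)=c_j$ on $C_j$ and $F(y)=\int(c(u)-b)\,\nu_B^y(du)$. Write
$v=v_{\nu_B}$. Since $|c(u)-u|\le1$,
\[
\operatorname{div}F=\operatorname{tr}\operatorname{Cov}_{\nu_B^y}(c(u),u)\ge v-\sqrt v\ge(v-1)/2.
\]
The vector $F$ is a convex combination of at most $N$ fixed vectors $c_j-b$, each of norm at most
$\rho+1$. Gaussian integration by parts, followed by the maximal inequality for these vectors,
gives
\[
\E\operatorname{div}F(a+G)=\E\ip G{F(a+G)}\le(\rho+1)\sqrt{2\log N}.\qedhere
\]
\end{proof}

\begin{lemma}[Population variance]\label{lem:pop}
For a probability measure $\nu$ and $a\in B(c_j,3)$,
\[
\E v_\nu(a+G)\le C\sqrt{\log(eN)\log(eN/\pi_j)}.
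\]
Moreover, $\|v_\nu\|_{L^2(f_\nu)}\le CN$.
\end{lemma}
\begin{proof}
Put $b=b_j$ and $\delta_l=|c_l-b|$. If $\delta_l\ge4$, split according to the half-space
$H=\{y:\ip{y-b}{c_l-b}\le\delta_l^2/2\}$. On $H$ use
$\nu^y(C_l)\le f_{\nu_l}/(\pi_jf_{\nu_j})$ and \eqref{eq:jensen}. This gives
\[
\E\nu^{b+G}(C_l)\le e^{-\delta_l^2/8}+\frac{e^{1/2}}{\pi_j}\int_Hf_{\nu_l}
\le e^{-\delta_l^2/8}+\frac{e^{1/2}}{\pi_j}e^{-(\delta_l/2-1)^2/2}
\le\frac3{\pi_j}e^{-\delta_l^2/32}.
\]
Let $\rho=1+8\sqrt{\log(eN/\pi_j)}$ and $\Theta(y)=\int_{|u-b|>\rho}|u-b|^2\nu^y(du)$. By Jensen's
inequality,
\[
\E\Theta(b+G)^4\le\frac3{\pi_j}\sum_{l:\delta_l>\rho-1}(\delta_l+1)^8e^{-\delta_l^2/32}
\le\frac{CN}{\pi_j}e^{-(\rho-1)^2/64}\le C.
\]
The likelihood ratio of $a+G$ to $b+G$ has second moment $e^{|a-b|^2}\le e^{16}$. So
$\E\Theta(a+G)^2\le C$. Lemma~\ref{lem:width} with $B=B(b,\rho)$ proves the first claim. As
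$v_{\nu_B}\le\rho^2$, it also gives $\E v_\nu(a+G)^2\le C\log^2(eN/\pi_j)\le CN/\pi_j$.
Integrating over $a\sim\nu$ gives $\|v_\nu\|_{L^2(f_\nu)}^2\le CN^2$.
\end{proof}

The next lemma is where the gate is needed. It holds for every center $a$, however far from the
sample.

\begin{lemma}[Gated empirical variance]\label{lem:emp}
Fix the sample, with $n\ge4$. Let $\nu=\sum_{i\in S}a_i\delta_{U_i}$ with $1\le a_i\le n^4$. Then
\[
\sup_{a\in\R^d}\E(v_\nu\one_{A_S})(a+G)\le C\sqrt{\log(eN)\log n}.
\]
\end{lemma}
\begin{proof}
Let $y\in A_{S,i}$. An index $l$ with $|U_l-U_i|=r$ has posterior weight at most
$n^4e^{Dr-r^2/2}$, and this is at most $n^4e^{-r^2/4}$ when $r\ge4D$. Therefore
\begin{equation}\label{eq:tail}
\int_{|u-U_i|>4D}|u-U_i|^2\nu^y(du)\le16D^2n^5e^{-4D^2}\le1 .
\end{equation}
In particular $v_\nu\le16D^2+1$ on $A_S$. By \eqref{eq:typical}, the event $\mathcal E^c$
contributes at most $C$.

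Let $I$ be the set of $i\in S$ such that $\ip{a-U_i}{U_l-U_i}\le2D|U_l-U_i|$ for all $l\in S$. It
does not depend on $G$. For $i,l\in I$, adding the two defining inequalities gives
$|U_i-U_l|\le4D$. On $\mathcal E$, the inclusion $a+G\in A_{S,i}$ implies $i\in I$. So we are done
if $I$ is empty.

Otherwise fix $i_0\in I$ and let $B=B(U_{i_0},8D)$. For $i\in I$ and $u\notin B$ we have
$|u-U_i|>4D$ and $|u-U_{i_0}|\le2|u-U_i|$. By \eqref{eq:tail} and the first part of
Lemma~\ref{lem:width}, $v_\nu\le v_{\nu_B}+16$ at $a+G$ on $\mathcal E\cap\{a+G\in A_S\}$. The
second part of that lemma finishes the proof.
\end{proof}

\begin{lemma}[Small perturbations]\label{lem:mix}
Let $\nu'=(1-\alpha)\nu+\alpha\lambda$ for probability measures $\nu,\lambda$ and
$0<\alpha\le1/2$. Then $\|m_{\nu'}-m_\nu\|^2_{L^2(f_\nu)}\le CN\sqrt\alpha$.
\end{lemma}
\begin{proof}
Put $\varrho=\alpha f_\lambda/f_{\nu'}$. Then $m_{\nu'}-m_\nu=\varrho(m_\lambda-m_\nu)$ and
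$f_\nu\le2(1-\varrho)f_{\nu'}$. The law of total variance gives
$v_{\nu'}\ge\varrho(1-\varrho)|m_\lambda-m_\nu|^2$. So the squared norm is at most
$2\int\varrho v_{\nu'}f_{\nu'}$. Conclude by Cauchy--Schwarz, the bound
$\int\varrho^2f_{\nu'}\le\alpha$ and Lemma~\ref{lem:pop}.
\end{proof}

\subsection{Convergence rates}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat a perturbed law that has no very light cells. Let $\alpha=n^{-6}$ and
$P'=(1-\alpha)P+\alpha\lambda$, where $\lambda$ is the average of the laws $P(\cdot\mid C_j)$.
After normalization, $P'$ and all the measures $w_lP'$ give each cell mass at least
$\alpha/(N\kappa)\ge n^{-11}$. Apply Lemma~\ref{lem:oracle} to $P'$. By Lemma~\ref{lem:envelope},
each of its integrals is bounded by a sum of $O(N)$ Gaussian expectations. By
Lemmas~\ref{lem:pop} and~\ref{lem:emp}, each of these is at most $C\sqrt{\log(eN)\log n}$. The
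remaining norm is at most $CN$. Hence
\[
\mathcal R_\beta(P')\le C\kappa L^\beta N\sqrt{\log(eN)\log n}/n .
\]

Now $P\le(1-\alpha)^{-1}P'$. Applying this to the $n$ samples and to
$h^\beta f=f_{w^\beta P}$ gives
\[
\E_P\int|\hat g-g_{P'}|^2h^\beta f\le(1-\alpha)^{-n-1}\mathcal R_\beta(P')\le2\mathcal R_\beta(P').
\]
The tilt $Q'$ of $P'$ has the form $(1-\alpha')Q+\alpha'\lambda'$ with
$\alpha'\le\kappa\alpha\le n^{-2}$. Also $h^\beta f\le\kappa\min\{f_P,f_Q\}$. Lemma~\ref{lem:mix},
applied to $P$ and to $Q$, gives $\int|g_{P'}-g|^2h^\beta f\le C\kappa N/n$. Combining these
bounds and using $L\le2\log(e\kappa)$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
The weight $w+\bar Bn^{-3}$ has condition number $1+n^3\le n^4$, and its value of $\kappa_0$ is at
most twice that of $w$. Its tilt is $Q'=(1-\alpha)Q+\alpha P$ with
$\alpha\le\kappa_0n^{-3}\le n^{-2}$. So $f_Q\le2f_{Q'}$, and the two guidances differ by
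$m_{Q'}-m_Q$. Apply Theorem~\ref{thm:main} to the new weight and Lemma~\ref{lem:mix} to the
difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Both $g$ and $\hat g$ take values in the range of $\mathbf P$ and depend on $y$ only through
$\mathbf P^\top y$. So we may assume that $d=k$ and $\supp P\subset[-R,R]^k$, where
$R=\mu_t/\sigma_t$. Let $\psi(z)=\varphi_1((|z|-R)_+)$ and $\Psi(y)=\prod_i\psi(y_i)$. Note that
$\psi\le1/2$ and $\int\psi\le1+R$.

For any $\nu$ on the cube, $\tau_\nu\le\Psi$ and $\omega_\nu\le\Psi v_\nu$. Also
$v_\nu=\sum_i\partial_im_{\nu,i}$, with $0\le\partial_im_{\nu,i}\le R^2$ and $|m_{\nu,i}|\le R$.
Thus $\int\psi(y_i)\partial_im_{\nu,i}\,dy_i\le\min\{R,R^2(1+R)\}$, and so
\[
\int\Psi v_\nu\le k\min\{1,R^2\}(1+R)^k\le2k2^{k/2}\mu_t^2\sigma_t^{-k}.
\]
Finally, $v_P\le kR^2$ and $v_P(y)\le\int|u-y|^2P^y(du)$. By Jensen's inequality,
$\|v_P\|_{L^2(f)}\le\min\{kR^2,(\E|G|^4)^{1/2}\}\le4k\mu_t^2$. Insert these bounds into
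Lemma~\ref{lem:oracle}.
\end{proof}

\section{Derivations in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Reduction to marked sites}
We keep the rescaled coordinates. For $\theta\in\{0,1\}^M$, let $\theta^j$ be $\theta$ with bit $j$
flipped, and let $\mathbb P_\theta$ be the law of the observations. We use Assouad's argument in
the following form. Suppose that
\begin{equation}\label{eq:tv}
\text{the average of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$ over $\theta$ and $j$ is
at most $1/2$.}
\end{equation}
Suppose also that the loss is at least $\sum_j\ell_j(\cdot,\theta)$, where $\ell_j\ge0$ and
$\ell_j(\cdot,\theta)+\ell_j(\cdot,\theta^j)\ge\gamma$. Then the risk averaged over $\theta$ is at
least $M\gamma/4$. To see this, integrate the last inequality against
$\min(\mathbb P_\theta,\mathbb P_{\theta^j})$ and sum.

A \emph{marked model} consists of a law $P^\circ$ on finitely many sites and mean weights
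$\bar w_\theta(u)\in[1,\kappa]$. A mark at $u$ is a $\{1,\kappa\}$-valued variable with mean
$\bar w_\theta(u)$. In the \emph{passive} experiment we see $n$ independent sites with their marks.
In the \emph{active} experiment we choose $n$ sites adaptively and see a fresh mark each time. Let
$g_\theta$ and $Q_\theta$ be the guidance and the tilt of $(P^\circ,\bar w_\theta)$.

\begin{lemma}\label{lem:reduce}
Let $\Omega_1,\dots,\Omega_M$ be disjoint sets with
$\int_{\Omega_j}|g_\theta-g_{\theta^j}|^2f_{P^\circ}\ge\gamma$ for all $\theta$ and $j$. Consider
pairs $(P,w)$ with $w\in\{1,\kappa\}$ and $P$ supported arbitrarily near the sites. If
\eqref{eq:tv} holds in the passive experiment, their minimax risk in \textup{(O1)} is at least
$M\gamma/16$. If it holds for every active strategy, the same is true in \textup{(O2)}.
\end{lemma}
\begin{proof}
The cubes below lie within distance $\varsigma$ of their sites. Under Assumption~\ref{as:flat} we
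take them inside the subspace.

For (O1), replace each site by two disjoint cubes, with $w=1$ on one and $w=\kappa$ on the other.
Spread the mass of the site over them according to the law of its mark. Then $w$ does not depend
on $\theta$, and the data are equivalent to the passive experiment. As $\varsigma\to0$, the
smoothed densities and the guidances converge pointwise to $f_{P^\circ}$ and $g_\theta$. Let
$\ell_j$ be the part of the loss on $\Omega_j$. By Fatou's lemma,
$\ell_j(\cdot,\theta)+\ell_j(\cdot,\theta^j)\ge\gamma/2-o(1)$. This gives the bound $M\gamma/8$.

For (O2), let $P$ spread the mass of each site uniformly over one cube. Cut each cube into $m$
pieces of equal mass. Let $w$ equal an independent mark on each piece, and let $w=1$ elsewhere. A
query in a new piece returns a fresh mark, and any other query reveals nothing new. So every
procedure induces an active strategy. As before, its average risk for the guidance of
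$(P,\bar w_\theta)$ is at least $M\gamma/8-o(1)$ as $\varsigma\to0$. For every bounded $F$,
Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
\int Fw\,dP\to\int F\bar w_\theta\,dP\quad\text{in probability as }m\to\infty .
\end{equation}
Guidances are bounded by the diameter of the support. So the guidance of $(P,w)$ converges to that
of $(P,\bar w_\theta)$ in mean square. The inequality $|a-b|^2\ge|a-c|^2/2-|b-c|^2$ finishes the
proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
We surround each rare site by many heavy sites, so that its posterior probability changes steeply
across the boundary of a polytope. The construction is motivated by the fact that a polytope with
$M$ faces can have Gaussian surface area of order $\sqrt{\log M}$, which is the order of Nazarov's
bound \citep[see][]{klivans}.

\emph{Step 1. The model.} Let $M=\lfloor N/2\rfloor$, $\Lambda=\log(eM)$ and $a=8\sqrt\Lambda$.
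Write the first $2M$ coordinates of $y$ as $(\xi,\zeta)\in\R^M\times\R^M$. The other coordinates
play no role. For each $j\le M$, take
\begin{itemize}
\item a light site $(0,ae_j)$ with mass $\pi=(\kappa-1)/(2n)$ and mean weight $1+\theta_j$;
\item a heavy site $(be_j,0)$ with mass $\pi_H=(1-M\pi)/M$ and mean weight $1$.
\end{itemize}
Flipping one bit changes the law of one passive observation by $1/(2n)$ in total variation. So
\eqref{eq:tv} holds.

To choose $b$, define $\lambda_0$ by $\varphi_1(\lambda_0)/\lambda_0=1/(100M)$. Then $\lambda_0>1$
and $c\Lambda\le\lambda_0^2\le C\Lambda$. Put
\[
b=\lambda_0+\sqrt{\lambda_0^2+2\log(\pi_H/\pi)-a^2},\quad\text{so that}\quad
\pi_He^{b\lambda_0-b^2/2}=\pi e^{a^2/2}.
\]
We have $n/(M\kappa)\le\pi_H/\pi\le2n$. For $C_0$ large, the condition on $n$ therefore gives
\[
\sqrt{\log n}\le b\le C\sqrt{\log n},\qquad b\ge10\lambda_0(a+1).
\]

\emph{Step 2. The guidance difference.} Define
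\[
H=\sum_l\pi_He^{b\xi_l-b^2/2},\qquad E_l=\pi e^{a\zeta_l-a^2/2},\qquad
E^\theta=\sum_l(1+\theta_l)E_l .
\]
The $h$-function is $(H+E^\theta)/(H+\sum_lE_l)$. The sets
$\Omega_j=\{E_j>\sum_{l\ne j}E_l\}$ are disjoint. On $\Omega_j$, the $\xi$-components of the
guidances give
\begin{equation}\label{eq:diff}
|g_\theta-g_{\theta^j}|\ge\frac{|\nabla_\xi H|\,E_j}{(H+E^\theta)(H+E^{\theta^j})}
\ge\frac{|\nabla_\xi H|\,E_j}{(H+4E_j)^2}.
\end{equation}

\emph{Step 3. The boundary layer.} Let $y=(0,ae_j)+G$. With probability at least $1/2$, we have
$|\zeta_j-a|\le1$ and $\zeta_l\le a/2$ for all $l\ne j$. Then
$\sum_{l\ne j}E_l/E_j\le Me^{a-a^2/2}<1$, so $y\in\Omega_j$. Fix such a $\zeta$ and put
$\lambda=\lambda_0+a(\zeta_j-a)/b$. Then $H=E_j\sum_le^{b(\xi_l-\lambda)}$.

The interval $[\lambda,\lambda+1/b]$ lies within $1/(10\lambda_0)$ of $\lambda_0$. On it,
$\varphi_1$ is therefore within a factor $2$ of $\varphi_1(\lambda_0)$. Using $b\ge2\lambda$ and
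$\varphi_1(z)\le\varphi_1(\lambda)e^{-\lambda(z-\lambda)}$, we get
\[
\E\min\{1,e^{b(\xi_l-\lambda)}\}\le\varphi_1(\lambda)\Big(\frac1\lambda+\frac1{b-\lambda}\Big)
\le\frac8{100M}.
\]
Consider the disjoint events
\[
\mathcal G_l=\Big\{\lambda\le\xi_l\le\lambda+1/b,\ \sum_{l'\ne l}e^{b(\xi_{l'}-\lambda)}<1\Big\},
\qquad1\le l\le M.
\]
The second condition is unchanged if each summand is truncated at $1$. By Markov's inequality it
has probability at least $1/2$. By independence,
$\Pr(\bigcup_l\mathcal G_l)\ge M\varphi_1(\lambda_0)/(4b)=\lambda_0/(400b)$.

On $\mathcal G_l$ we have $H\le4E_j$ and $|\nabla_\xi H|\ge bE_j$. So \eqref{eq:diff} is at least
$b/64$. Since $f_{P^\circ}\ge\pi\varphi(\cdot-(0,ae_j))$,
\[
\int_{\Omega_j}|g_\theta-g_{\theta^j}|^2f_{P^\circ}\ge c\pi b\lambda_0
\ge\frac{c\kappa}n\sqrt{\log(eN)\log n}.
\]
There are at most $N$ sites, so Lemma~\ref{lem:reduce} proves (i). \qed

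\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}\label{app:pairs}
Take $M$ pairs of sites $u_j^\pm=z_j\pm\ell e_1$ in $\R^k\subset\R^d$, each site of mass $1/(2M)$.
Set
\[
\bar w_\theta(u_j^+)=\frac{5+\delta\theta_j}4,\qquad
\bar w_\theta(u_j^-)=\frac{5+\delta(1-\theta_j)}4,\qquad
\delta^2=\min\Big\{1,\frac{\kappa M}{2n}\Big\}.
\]
The probability of the mark $\kappa$ lies in $[1/(4(\kappa-1)),1/2]$, and a flip changes it by
$\delta/(4(\kappa-1))$. By the $\chi^2$ bound, the KL divergence for one mark is at most
$\delta^2/\kappa$. Let $n_j$ count the observations at pair $j$. In both experiments the chain rule
gives $\KL(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\delta^2\E_\theta n_j/\kappa$. Since
$\sum_jn_j\le n$, the inequalities of Pinsker and Jensen give \eqref{eq:tv}.

For (iii), let $R=\mu_t/\sigma_t$ and $\ell=\min\{1,R\}/4\ge\mu_t/4$. Let the $z_j$ be the points
of $\Delta\mathbb Z^k\cap[-R/2,R/2]^k$, where $\Delta\ge3$ will depend only on $k$. Then
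$M\ge c_k\sigma_t^{-k}$. Let $\Omega_j=B(z_j,1)\times\R^{d-k}$, and ignore the last $d-k$
coordinates. Put $F_\theta=2Mf_{\bar w_\theta P^\circ}$, $m=m_{Q_\theta}$ and
$\phi_\pm=\varphi(y-u_j^\pm)$. When $\theta_j=0$,
\begin{equation}\label{eq:pair}
g_{\theta^j}-g_\theta=\frac\delta{4F_{\theta^j}}\{\phi_+(u_j^+-m)+\phi_-(m-u_j^-)\}.
\end{equation}
On $\Omega_j$ we have $c_k\le\phi_\pm\le1$. If pair $j$ were alone, the first coordinate of $m$
would lie between those of $u_j^\pm$, at distance at least $c_k\ell$ from each. If $M>1$, then
$\ell=1/4$. The contribution of the other pairs to $F_\theta$, and to the first moment about $z_j$,
tends to zero uniformly as $\Delta\to\infty$. So for a suitable $\Delta$, the first coordinate of
$m$ stays between those of $u_j^\pm$, and $F_{\theta^j}\le C_k$.

The first coordinate of \eqref{eq:pair} is then at least $c_k\delta\ell$ on $\Omega_j$.
Lemma~\ref{lem:reduce} applies with $\gamma=c_k\delta^2\ell^2/M$ and proves (iii). For (ii), repeat
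the argument with $k=1$, $\ell=1/4$ and $M=N$ consecutive lattice points. \qed

\section{Derivations in Section~\ref{sec:sampling}}\label{app:sampling}

We return to the original coordinates. Let $(X_t)$ be the forward process started from $q_0$. In
both cases of Theorem~\ref{thm:sampler}, $|X_0|\le\sqrt d$. Put $Y_j=X_{4^{-j}}/\mu_{4^{-j}}$ and
$Y_{-1}=0$. Let $\rho_j$ and $\hat\rho_j$ be the densities of $Y_{0:j}=(Y_0,\dots,Y_j)$ and of
$\hat Y_{0:j}$, given the training sample.

\subsection{Error decomposition at each scale}
\begin{lemma}\label{lem:kl}
Under the conditions of Theorem~\ref{thm:sampler}, for $0\le j\le J$,
\[
\delta_j^2:=\E\,\KL(\rho_j\|\hat\rho_j)\le C_k\big(\eps^24^j+\eps^{\max(2,k/2)}2^{jk}\big).
\]
\end{lemma}
\begin{proof}
Let $t_l=4^{-j}$ and $\xi_t=\nabla\log q_t(X_t)$. The time reversal of $X$ has drift
$x+2\nabla\log q_t(x)$, which is Lipschitz for $t\ge\eps$ because $q_0$ has compact support. Apply
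Girsanov's theorem on each step, given its starting point. The chain rule and data processing give
\[
\KL(\rho_j\|\hat\rho_j)\le\KL(q_T\|\varphi)
+\sum_{i<l}\int_{t_{i+1}}^{t_i}\E_X|\xi_t-(\hat s_{t_i}+\hat g_{t_i})(X_{t_i})|^2dt .
\]
We split the integrand into reference, guidance and discretization errors.

\emph{Step 1. Initialization and reference score.} By convexity and the formula for the KL
divergence of Gaussians, $\KL(q_T\|\varphi)\le de^{-2T}\le\eps^2$. Since $q_t\le\kappa_0p_t$, the
reference error sums to at most $\kappa_0T\eps_{\rm ref}^2\le\eps^2$.

\emph{Step 2. Guidance.} In case (a), use Theorem~\ref{thm:flat} and
$\int_{t_l}^\infty\mu_t^2\sigma_t^{-k-2}dt\le C_k2^{jk}$. In case (b), we have
$N_t\le A\sigma_t^{-k}\le A\eps^{-k/2}\le n$ for $t\ge\eps$. So Corollary~\ref{cor:zero} bounds the
risk at time $t$ by $C\kappa_0A\sigma_t^{-k-2}n^{-1}\log^2n$, and
$\int_{t_l}^T\sigma_t^{-k-2}dt\le C_kT2^{jk}$. Both integrands decrease in $t$, so the integrals
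dominate the sums over the grid. In both cases the expected contribution is at most
$C_k\eps^{\max(2,k/2)}2^{jk}$.

\emph{Step 3. Discretization.} We use a telescoping argument, as in \citet{benton} and
\citet{conforti}. Put $I(t)=\E|\xi_t|^2\le d/\sigma_t^2$. For $t\le t'$, the score of a convolution
satisfies $\E(\xi_t\mid X_{t'})=e^{t-t'}\xi_{t'}$. Hence $I(t')\le e^{2(t'-t)}I(t)$, and for
$t\in[t_{i+1},t_i]$,
\[
\E|\xi_t-\xi_{t_i}|^2=I(t)+(1-2e^{t-t_i})I(t_i)\le(1+4\eta)I(t_{i+1})-(1-2\eta)I(t_i).
\]
Integrating and summing gives at most $7\eta Td/\sigma_{t_l}^2\le C\eps^24^j$.
\end{proof}

The next lemma uses a maximal agreement coupling \citep[see][]{vollering}. We include its
construction.

\begin{lemma}\label{lem:couple}
For bounded measurable functions $F_j$ with values in $\R^d$, the $W_2$ distance between the laws
of $\sum_jF_j(Y_{0:j})$ and $\sum_jF_j(\hat Y_{0:j})$ is at most
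$\sum_j(2\int|F_j|^2|\rho_j-\hat\rho_j|)^{1/2}$.
\end{lemma}
\begin{proof}
Put $a_j=\min(\rho_j,\hat\rho_j)$. We build consistent couplings of $\rho_j$ and $\hat\rho_j$ whose
diagonal parts have density $a_j$. For $j=0$ take a maximal coupling. Given the coupling at level
$j$, let $\bar a=\int a_{j+1}\,dy_{j+1}\le a_j$. Remove the diagonal mass $\bar a$ and extend it
along the diagonal to $a_{j+1}$. The remainder has marginals $\rho_j-\bar a$ and
$\hat\rho_j-\bar a$. These are the projections of $\rho_{j+1}-a_{j+1}$ and
$\hat\rho_{j+1}-a_{j+1}$. Extend its two sides independently, using the conditional laws of these
two measures.

In the final coupling, the event $Y_{0:j}\ne\hat Y_{0:j}$ has marginal densities
$(\rho_j-\hat\rho_j)_\pm$. So
$\E|F_j(Y_{0:j})-F_j(\hat Y_{0:j})|^2\le2\int|F_j|^2|\rho_j-\hat\rho_j|$. Apply Minkowski's
inequality.
\end{proof}

\subsection{Convergence rate and optimality}
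\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Let $\Delta_j=Y_j-Y_{j-1}$ and $F_j=\Pi_j(\Delta_j)$, and let $\bar q$ be the law of $\sum_jF_j$.

\emph{Step 1. Early stopping and truncation.} The process $X_t/\mu_t-X_0$ is a Brownian motion at
time $e^{2t}-1$. Hence $\E|Y_J-X_0|^2\le Cd\eps$, and $|\Delta_j|\le6\cdot2^{-j}(\sqrt d+|G_j|)$
for standard Gaussian vectors $G_j$. Gaussian concentration gives
$\E(|G|-\sqrt d-z)_+^2\le2e^{-z^2/2}$ for $z\ge0$. Taking $z=4\sqrt{J-j}$, we find that
$\Delta_j-F_j$ has $L^2$ norm at most $9\cdot2^{-j}e^{-4(J-j)}$. These norms sum to at most
$C2^{-J}$. So $W_2^2(q_0,\bar q)\le Cd\eps$.

\emph{Step 2. The error at one scale.} Let
$H_j^2=\int(\sqrt{\rho_j}-\sqrt{\hat\rho_j})^2\le\KL(\rho_j\|\hat\rho_j)$. The inequality
$|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and Cauchy--Schwarz give
\[
\int|F_j|^2|\rho_j-\hat\rho_j|\le2H_j(\E|\Delta_j|^4)^{1/2}+r_j^2H_j^2 .
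\]
The expectation over the training sample is at most $C4^{-j}\{d\delta_j+(d+J-j)\delta_j^2\}$.
Lemma~\ref{lem:kl} implies $\delta_j\le C_k2^{j-J}$. So this expectation is at most
$C_kd\,4^{-j}\delta_j$.

\emph{Step 3. Summation.} By Lemmas~\ref{lem:couple} and~\ref{lem:kl} and Minkowski's inequality,
\[
\{\E W_2^2(\bar q,\hat q)\}^{1/2}
\le C_k\sqrt d\sum_{j=0}^J\big(\eps^{1/2}2^{-j/2}+\eps^{\max(4,k)/8}\,2^{j(k/4-1)}\big).
\]
Since $2^J=\eps^{-1/2}$, the sum is at most $C_k\sqrt\eps$ for $k\ne4$, and at most
$C(J+1)\sqrt\eps$ for $k=4$. Combine this with Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2lower}]
Use the pairs of Appendix~\ref{app:pairs}, now in the original coordinates. For an integer
$r\ge1$, let the $z_j$ be the centers of the $M=r^k$ congruent subcubes of $[-1,1]^k$, and let
$\ell=1/(2r)$. Condition \eqref{eq:tv} still holds, since its proof did not use the geometry.

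Distinct sites are at least $2\ell$ apart. Let $\tilde q$ be the image of $\hat q$ under the
nearest-site map. A point is at distance at least $\ell$ from every site other than its image.
Hence
\[
W_2^2(Q_\theta,\hat q)\ge\ell^2\,\mathrm{TV}(Q_\theta,\tilde q)
\ge\frac{\ell^2}2\sum_j|Q_\theta(u_j^+)-\tilde q(u_j^+)|.
\]
The normalizer $5/4+\delta/8$ does not depend on $\theta$, so flipping bit $j$ changes
$Q_\theta(u_j^+)$ by at least $\delta/(16M)$. By Assouad's argument, every active strategy has
average risk at least $c\ell^2\delta$.

Realize the model in (O2) as in the proof of Lemma~\ref{lem:reduce}. By \eqref{eq:lln} and
compactness, $\E W_2^2(q_0,Q_\theta)\to0$ as $m\to\infty$ and then $\varsigma\to0$. So the minimax
risk is at least $c\delta/r^2$. The choice $r=1$ gives $c(\kappa/n)^{1/2}$. The choice
$r=\lceil(2n/\kappa)^{1/k}\rceil$ gives $\delta=1$ and the bound $c(\kappa/n)^{2/k}$.
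\end{proof}

\end{document}
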